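# Strong convergence of alternating projections and inertial subgradient extragradient algorithms for tame moment problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study projection methods on the nonnegative cone of $L^2$ when the other data depend on finitely many moments. We call the moment functions tame if $v\mapsto\|v^+\|^2$, restricted to their span, is definable in a polynomially bounded o-minimal structure. Piecewise analytic functions on a compact interval are tame, and so are piecewise affine functions on a finite simplicial mesh in any dimension. For tame moment functions, we prove that alternating projections converge in norm on every consistent problem, with any number of moments and no constraint qualification. This establishes a conjecture of Bauschke and Borwein for such data. We also prove norm convergence of the two inertial algorithms with line search of Thong and Hieu on solvable problems with definable data, when the operator is Lipschitz continuous and angle-bounded and the quasi-nonexpansive mapping has a linear error bound. Two examples show that neither polynomial boundedness nor angle-boundedness can be omitted.

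**Keywords** Alternating projections · Subgradient extragradient method · Inertial method · Moment problem · Strong convergence · O-minimal structure

**Mathematics Subject Classification (2020)** 47H09 · 47J20 · 47J25 · 03C64

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,T:H\to H$. We write $VI(C,A)$ for the set of $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C,$$
and $Fix(T)$ for the set of fixed points of $T$.

For monotone Lipschitz continuous $A$, a point of $VI(C,A)$ can be approximated by the extragradient method of Korpelevich [15] or by the subgradient extragradient method of Censor, Gibali and Reich [11]. Thong and Hieu [19] combined the latter with inertia, a line search and a Mann step. Their two algorithms converge weakly to a point of $Fix(T)\cap VI(C,A)$ when $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.

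Their last experiment is set in $L^2[0,1]$ and is built from the map $x\mapsto\max\{0,x\}$ and an integral operator of rank one. It reports errors in norm, although, as they point out, their theorems give only weak convergence. This raises the question whether the unmodified algorithms converge in norm on problems made from a sign constraint and finitely many explicit integrals.

For the simplest projection method the question is old. Let $H=L^2(\Omega)$, let $H_+$ be its nonnegative cone, and let
$$D=\{x\in H:\langle a_i,x\rangle=b_i,\ i=1,\dots,m\}.\tag{1}$$
The *moment problem* asks for a point of $H_+\cap D$. If there is one, the alternating projections
$$x_{n+1}=P_{H_+}P_Dx_n\tag{2}$$
converge weakly. In 1993, Bauschke and Borwein [5] proved norm convergence for $m=1$ and conjectured it for every $m$; see also [8].

Let $V=\operatorname{span}\{a_1,\dots,a_m\}$. Norm convergence is known when the pair $(H_+,D)$ is boundedly regular, in particular when $V\cap H_+=\{0\}$, and also when $P_VH_+\subset H_+\cup(-H_+)$; see [5] and Borwein, Sims and Tam [8]. Battistoni and Miglierina [4] treated linear subspaces whose normals $a_i$ have disjoint supports. For general convex cones, Hundal [14] showed that norm convergence can fail. Later counterexamples concern the Douglas–Rachford algorithm [10], Cesàro means [7] and FISTA [20].

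In this paper we impose a condition on one convex function of finitely many variables,
$$F_V(v)=\|v^+\|^2,\qquad v\in V.$$
We call $V$ *tame* if $F_V$ is definable in a polynomially bounded o-minimal structure. This holds for any finite list of piecewise analytic functions on a compact interval, such as polynomials, splines, local averages and trigonometric functions restricted to subintervals. For tame $V$, we prove that (2) converges in norm for every $m$, every consistent right-hand side and every starting point. The same argument applies to gradient projection with a definable smooth convex cost. It also applies to both algorithms of [19] with $C=H_+$, under Conditions 1 and 2 of Section 3.

Polynomial boundedness is the exact requirement on the structure. Every other o-minimal structure defines $F_V$ for a three-dimensional space $V$ on which norm convergence fails.

O-minimality is a familiar tool in finite-dimensional optimization, where it acts through the Kurdyka–Łojasiewicz inequality [2]. Our problems need not have any error bound (Remark 3.1), and we use it differently. If norm convergence fails, the iterates keep moving over longer and longer ranges of $\log n$, while their distance to the weak limit hardly changes. Tameness shows that part of this motion was already available at an earlier stage, and we prove that such a part must be negligible.

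Section 2 collects definitions and preliminary facts. Section 3 contains the convergence theorems. Section 4 gives two examples that show the limits of the hypotheses.

## 2 Preliminaries

From now on $H=L^2(\Omega)$ for a measure space $\Omega$, and $V\subset H$ is a subspace of finite dimension $m\ge1$. Inequalities between functions hold almost everywhere. We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}=P_{H_+}x$ and $x^-=(-x)^+$. The Hausdorff distance is denoted by $d_H$.

**Definition 2.1** ([13]) A *structure* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. A function or a family of sets is definable if its graph is. The structure is

- *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals;
- *polynomially bounded* if every definable $f:\mathbb R\to\mathbb R$ satisfies $f(t)=O(t^N)$ as $t\to+\infty$, for some $N$.

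Any set described by a first-order formula in definable data is definable. In particular, suprema, infima and Hausdorff distances preserve definability. Definability in $V$ refers to coordinates in any basis.

**Lemma 2.1** ([13, 16, 17])

(i) *In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.*

(ii) *There is a polynomially bounded o-minimal structure that defines all real powers on $(0,\infty)$ and all restrictions of analytic functions to compact intervals.*

(iii) *An o-minimal structure that is not polynomially bounded defines the exponential function.*

**Definition 2.2** The space $V$ is *tame* if $F_V$ is definable in some polynomially bounded o-minimal structure.

A function on a compact interval is *piecewise analytic* if the interval splits into finitely many subintervals, on each of which the function agrees with one that is analytic near the closure of that subinterval.

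**Lemma 2.2** *Let $V=\operatorname{span}\{a_i\}$, and let $\Omega$ carry Lebesgue measure.*

(i) *If $\Omega$ is an interval, and the $a_i$ and the primitives of the products $a_ia_j$ are definable in an o-minimal structure, then so is $F_V$.*

(ii) *If $\Omega$ is a compact interval and the $a_i$ are piecewise analytic, then $V$ is tame. The same holds on $[0,1]$ for $a_i(t)=t^{\gamma_i}g_i(t)$, with $\gamma_i>-1/2$ and $g_i$ piecewise analytic.*

(iii) *If $\Omega\subset\mathbb R^d$ is a finite union of non-overlapping simplices, on each of which the $a_i$ are affine, then $V$ is tame.*

*Proof* Put $v_s=\sum s_ia_i$. In case (i), the set $\{v_s>0\}$ has a bounded number of components, whose endpoints are definable functions of $s$. The value $F_V(v_s)$ is the sum of the increments of $\sum_{i,j} s_is_j\int a_ia_j$ over these components, so it is definable.

Part (ii) follows from (i) and Lemma 2.1(ii). Indeed, if $\gamma>-1$ and $g$ is analytic at $0$, then near $0$ the function $t^\gamma g(t)$ has a primitive $t^{\gamma+1}\tilde g(t)$ with $\tilde g$ analytic.

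For (iii), fix a simplex and the signs of $v_s$ at its vertices. The part of the simplex where $v_s\ge0$ is a polytope of fixed combinatorial type whose vertices are rational in $s$. Integrating $v_s^2$ over its barycentric subdivision gives a semialgebraic function of $s$. □

**Definition 2.3** Let $A,T:H\to H$.

- $T$ is *quasi-nonexpansive* if $Fix(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(T)$.
- $A$ is *angle-bounded* [9] if, for some $\kappa\ge1$,
$$\langle Ax-Ay,z-x\rangle\le\kappa\langle Az-Ay,z-y\rangle\quad\forall x,y,z\in H.\tag{3}$$

Taking $x=y$ shows that (3) implies monotonicity. Gradients of convex functions satisfy (3) with $\kappa=1$, by cyclic monotonicity. If $G:V\to V$ is Lipschitz continuous and strongly monotone, then $GP_V$ satisfies (3) by Young's inequality.

**Lemma 2.3** *Let $f\in H_+$.*

(i) *There is a linear map $M:V\to\mathbb R^m$ with $|Mv|\le\langle f,|v|\rangle\le\sqrt m\,|Mv|$ for all $v\in V$.*

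(ii) *For every nonempty finite set $B\subset V$,*
$$\Big\langle f,\max_{v\in B}|v|\Big\rangle\le m\max_{v\in B}\langle f,|v|\rangle .$$

*Proof* Part (i) is John's ellipsoid theorem for the seminorm $\langle f,|\cdot|\rangle$. For (ii) we use Auerbach's argument. Choose from $B$ a basis of $\operatorname{span}B$ of maximal volume. By Cramer's rule, every $v\in B$ has coordinates in $[-1,1]$ in this basis. Hence $\max_B|v|$ is at most the sum of the moduli of the basis vectors. □

**Lemma 2.4** ([1]) *Let $\varphi_n,\delta_n\ge0$, $\sum\delta_n<\infty$ and $0\le\theta_n\le\theta<1$. If $\varphi_{n+1}-\varphi_n\le\theta_n(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n$, then $\sum(\varphi_n-\varphi_{n-1})^+<\infty$.*

## 3 Main results

Throughout this section $V$ is tame, and "definable" refers to a fixed polynomially bounded o-minimal structure that defines $F_V$. Semialgebraic data are therefore always admissible. Given $v_n\in V$, we write
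$$S_{j,n}=v_j+\dots+v_{n-1}\quad(j\le n),\qquad S_{n,n}=0 .$$

The first lemma is the only place where polynomial boundedness is used. It is an elementary counterpart of the independence of the value group and the residue field in [12].

**Lemma 3.1** *Let $Z(y,\lambda)$, with $y\in\mathbb R^q$ and $\lambda\ge1$, be a definable family of nonempty subsets of a fixed Euclidean ball, nondecreasing in $\lambda$. There is an integer $N$ with the following property. For every $\varepsilon>0$ there is $\Lambda>1$ such that*
$$\min_{0\le i<N}d_H\big(Z(y,\lambda_i),Z(y,\lambda_{i+1})\big)\le\varepsilon$$
*for all $y$ and all $\lambda_0,\dots,\lambda_N\ge1$ with $\lambda_{i+1}\ge\Lambda\lambda_i$.*

*Proof* Put $J_y(\lambda)=d_H(Z(y,\lambda),Z(y,2\lambda))$. For $r\ge1$, let $c(r)$ be the least $c\ge1$ such that
$$d_H\big(Z(y,\lambda),Z(y,\lambda')\big)\le c\sup_{[\lambda,\lambda']}J_y\tag{4}$$
for all $y$ and all $\lambda\le\lambda'\le r\lambda$. The function $c$ is definable and nondecreasing. By the triangle inequality and the monotonicity of $Z$, we have $c(r)\le1+\log_2r$. If $c$ were unbounded, then $s\mapsto\inf\{r:c(r)\ge s\}$ would be a definable function bounded below by $2^{s-1}$, which is impossible. Thus (4) holds for all $\lambda\le\lambda'$ with one constant $c_0$.

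By Lemma 2.1(i), the sets $\{\lambda:J_y(\lambda)>\delta\}$ have at most $N_0$ components, where $N_0$ is independent of $y$ and $\delta$. Set $N=2N_0+1$ and $\delta=\varepsilon/c_0$.

Suppose that a component contains $[\lambda,2^j\lambda]$. For $0\le i\le j$, choose a point of $Z(y,2^{i+1}\lambda)$ at distance more than $\delta$ from $Z(y,2^i\lambda)$. These points are $\delta$-separated and lie in a fixed ball, so $j<j_0$ for some $j_0=j_0(\delta)$.

With $\Lambda=2^{j_0}$, no component contains an interval $[\lambda_i,\lambda_{i+1}]$. Each component therefore meets at most two of these $N$ intervals. On one of them $J_y\le\delta$, and (4) gives the result. □

The next lemma is the main step.

**Lemma 3.2** *Let $e_n\in H_+$ and $v_n\in V$, with $e_n\rightharpoonup0$ and $\|e_n\|\to\rho$. Let $W(\delta,\lambda)$ be a definable family of subsets of $V$, nondecreasing in $\lambda$. Suppose that there are real numbers $\delta_k$ and $\varepsilon_k\to0$ such that, whenever $k\le j\le n$,*

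(a) $\|e_n-e_j\|\le\varepsilon_k$ *if* $n\le2j$;

(b) $\|(e_j+S_{j,n}-e_n)^+\|\le\varepsilon_k$;

(c) $\|(e_n-e_j-\max_{j\le i\le n}S_{i,n})^+\|\le\varepsilon_k$;

(d) $S_{j,n}\in W(\delta_k,n)$, *and* $\langle e_n,v\rangle\ge-\varepsilon_k$ *for all* $v\in W(\delta_k,n)$.

*Then $\rho=0$.*

*Proof* Suppose that $\rho>0$. Choose $R\ge1$ with $\|e_n\|+\varepsilon_k\le R$ for all $n,k$. For $k\le n$ put
$$E_{k,n}=\{v\in W(\delta_k,n):\|v^+\|\le R\}.$$
These sets are nondecreasing in $n$. By (b) and (d), $S_{j,n}\in E_{k,n}$ for $k\le j\le n$, and
$$\langle e_n,|v|\rangle=2\langle e_n,v^+\rangle-\langle e_n,v\rangle\le2R\|v^+\|+\varepsilon_k\le3R^2\quad\forall v\in E_{k,n}.\tag{5}$$
Choose $n_k\ge k$ such that $\langle e_k,e_n\rangle\le1/k$ for all $n\ge n_k$.

**Notation.** We work with sequences indexed by $k$ and usually suppress this index. All operations are termwise, and $\lim$ is the limit along a fixed free ultrafilter on $\mathbb N$. The symbol $o(1)$ stands for a sequence of numbers, or of elements of $H$, whose norms have limit zero.

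A *time* is a sequence of integers $\mathbf s=(s_k)$ with $s_k\ge k$. It is *late* if $s_k\ge n_k$ for all $k$. We write $e_{\mathbf s}=(e_{s_k})$ and $S_{\mathbf s,\mathbf t}=(S_{s_k,t_k})$. Let $\mathcal E_{\mathbf s}=\prod_kE_{k,s_k}$, and let $\mathcal L_{\mathbf s}$ be its linear span, with real coefficients independent of $k$. Both are nondecreasing in $\mathbf s$.

For a bounded sequence $f$ in $H_+$ and any sequence $v$ in $H$, write
$$v\perp f\quad\text{if}\quad |v|\wedge f=o(1).$$
For fixed $f$, the sequences $v$ with $v\perp f$ form a vector space.

**Step 1: a range of times controlled by one linear map.** Let $\mathbf s$ be late, and let $M_k$ be given by Lemma 2.3(i) for $f=e_{s_k}$. By (5), $\pi_{\mathbf s}v=\lim M_kv_k$ defines a linear map $\mathcal L_{\mathbf s}\to\mathbb R^m$. Since
$$\big\||v|\wedge f\big\|^2\le\langle f,|v|\rangle,\tag{6}$$
the equality $\pi_{\mathbf s}v=0$ implies $v\perp e_{\mathbf s}$. Hence the quotient $\mathcal L_{\mathbf s}/\{v\in\mathcal L_{\mathbf s}:v\perp e_{\mathbf s}\}$ has dimension at most $m$.

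Choose a late time $\mathbf a$ for which this dimension takes its largest value $d$. Let $q^1,\dots,q^d\in\mathcal L_{\mathbf a}$ represent a basis of the quotient. The function
$$\Phi(c)=\lim\Big\|\,\Big|\sum_ic_iq^i\Big|\wedge e_{\mathbf a}\Big\|,\qquad c\in\mathbb R^d,$$
is positive away from $0$. It is also continuous, because (5) and (6) give
$$|\Phi(c)-\Phi(c')|\le\Phi(c-c')=O(|c-c'|^{1/2}).$$
Fix $\eta\in(0,\rho)$ with $\Phi>2\eta$ on the unit sphere. If $d=0$, any $\eta\in(0,\rho)$ will do. For every bounded sequence $f$ in $H_+$ we then have
$$\lim\|f-e_{\mathbf a}\|\le2\eta\quad\text{and}\quad\sum_ic_iq^i\perp f\qquad\Longrightarrow\qquad c=0.\tag{7}$$

For $\theta\in[0,\eta]$, let $a_k^\theta$ be the first $n\ge a_k$ with $\|e_n-e_{a_k}\|\ge\theta$. It exists because $e_n\rightharpoonup0$ and $\eta<\rho$. The times $\mathbf a^\theta$ are nondecreasing in $\theta$, and (a) gives
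$$\lim\|e_{\mathbf a^\theta}-e_{\mathbf a}\|=\theta.\tag{8}$$
Put $\mathbf b=\mathbf a^\eta$ and $\pi=\pi_{\mathbf b}$. From now on $M_k$ denotes the maps that define $\pi$. We claim that
$$\mathbf a\le\mathbf s\le\mathbf b,\quad v\in\mathcal L_{\mathbf s},\quad\pi v=0\qquad\Longrightarrow\qquad v\perp e_{\mathbf s}.\tag{9}$$

Indeed, $\lim\|e_{\mathbf s}-e_{\mathbf a}\|\le\eta$. By (7), the $q^i$ remain independent in the quotient at time $\mathbf s$. By the maximality of $d$, there is $c$ with $v-\sum c_iq^i\perp e_{\mathbf s}$. Since also $v\perp e_{\mathbf b}$, we get $\sum c_iq^i\perp e_{\mathbf s}\wedge e_{\mathbf b}$. But $\lim\|e_{\mathbf s}\wedge e_{\mathbf b}-e_{\mathbf a}\|\le2\eta$, so $c=0$ by (7). This proves (9).

**Step 2: later displacements have earlier copies.** Consider the definable family, with parameter $y=(M,\delta)$,
$$Z(y,\lambda)=\{0\}\cup\{(Mv,\|v^+\|):v\in W(\delta,\lambda),\ \|v^+\|\le R,\ |Mv|\le3R^2\}.$$
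For $y_k=(M_k,\delta_k)$ and $k\le n\le b_k$, inequality (5) at the index $b_k$ shows that
$$Z(y_k,n)=\{(M_kv,\|v^+\|):v\in E_{k,n}\}.$$

By (a), $\|e_n-e_j\|\le\varepsilon_k(1+\log_2(n/j))$ for $k\le j\le n$. Together with (8), this gives $\lim a_k^{\theta'}/a_k^\theta=\infty$ whenever $\theta<\theta'$.

Apply Lemma 3.1 with $\lambda_i=a_k^{i\eta/N}$. A minimum of finitely many sequences commutes with $\lim$. We therefore obtain two consecutive times $\mathbf r\le\mathbf t$ among the $\mathbf a^{i\eta/N}$ for which
$$d_H(Z(y_k,r_k),Z(y_k,t_k))=o(1).$$
By (8),
$$\lim\|e_{\mathbf t}-e_{\mathbf r}\|\ge\eta/N.\tag{10}$$
Thus for every time $\mathbf i\le\mathbf t$ there is $w^{\mathbf i}\in\mathcal E_{\mathbf r}$ such that
$$\pi w^{\mathbf i}=\pi S_{\mathbf i,\mathbf t},\qquad\lim\|(w^{\mathbf i})^+\|=\lim\|S_{\mathbf i,\mathbf t}^+\|.\tag{11}$$

We claim that
$$w^{\mathbf i}\le e_{\mathbf t}+o(1).\tag{12}$$
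Put $f=S_{\mathbf i,\mathbf t}^+$ and $g=(w^{\mathbf i})^+-f$. Both sequences are bounded. Since $|g|\le|w^{\mathbf i}-S_{\mathbf i,\mathbf t}|$, relations (9) and (11) give $g\perp e_{\mathbf t}$. By (b), $f\le e_{\mathbf t}+o(1)$, so $g\perp f$. Consequently,
$$|\langle f,g\rangle|\le\big\||g|\wedge f\big\|\,(\|f\|+\|g\|)=o(1).$$
By (11), $\|g\|^2=\|f+g\|^2-\|f\|^2-2\langle f,g\rangle=o(1)$. Since $w^{\mathbf i}\le f+g$, this proves (12).

**Step 3: a copy satisfies the same order relation as the displacement.** Fix a time $\mathbf s$ with $\mathbf r\le\mathbf s\le\mathbf t$. We show that
$$h:=(e_{\mathbf s}+w^{\mathbf s}-e_{\mathbf t})^+=o(1).\tag{13}$$

Let $\mathbf i\le\mathbf s$ be a time, and put $z=S_{\mathbf i,\mathbf s}+w^{\mathbf s}-w^{\mathbf i}$. Then $z\in\mathcal L_{\mathbf s}$, and $\pi z=0$ by (11). Hence $z\perp e_{\mathbf s}$ by (9). Moreover,
$$e_{\mathbf s}+w^{\mathbf s}-e_{\mathbf t}=(e_{\mathbf s}-S_{\mathbf i,\mathbf s})+z+(w^{\mathbf i}-e_{\mathbf t}).$$
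Applying (12) to $\mathbf i$ and to $\mathbf s$, we obtain respectively
$$h\le(e_{\mathbf s}-S_{\mathbf i,\mathbf s})^++|z|+o(1),\qquad h\le e_{\mathbf s}+o(1).$$
Since $|z|\wedge e_{\mathbf s}=o(1)$, it follows that
$$h\le(e_{\mathbf s}-S_{\mathbf i,\mathbf s})^++o(1).\tag{14}$$

Fix $\varepsilon>0$. For each $k$, the vectors $S_{i,s_k}$ with $k\le i\le s_k$ lie in the ball of radius $3R^2$ for the seminorm $\langle e_{s_k},|\cdot|\rangle$. Choose among them a maximal $\varepsilon$-separated set containing $0$. By comparison of volumes, it has at most $(1+6R^2/\varepsilon)^m$ elements, a bound independent of $k$. Allowing repetitions, we can list these sets by finitely many times $\mathbf i^1,\dots,\mathbf i^J\le\mathbf s$. Put
$$g_k=\max_{k\le i\le s_k}S_{i,s_k},\qquad g'=\max_{1\le j\le J}S_{\mathbf i^j,\mathbf s}.$$

Then $0\le g'\le g$. Lemma 2.3(ii), applied to the differences between each vector and a nearest chosen one, gives $\langle e_{\mathbf s},g-g'\rangle\le m\varepsilon$. By (c) with $j=k$, and because $\mathbf s$ is late,
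$$\begin{aligned}
\|(e_{\mathbf s}-g')^+\|^2&\le\langle e_{\mathbf s},(e_{\mathbf s}-g')^+\rangle\\
&\le\langle e_{\mathbf s},(e_{\mathbf s}-e_k-g)^++e_k+(g-g')\rangle\\
&\le R\varepsilon_k+1/k+m\varepsilon.
\end{aligned}$$
The $J$ inequalities (14) give $h\le(e_{\mathbf s}-g')^++o(1)$. Therefore $\lim\|h\|^2\le m\varepsilon$. As $\varepsilon$ is arbitrary, (13) follows.

**Step 4: the contradiction.** For real $a\ge0$ and $b$, we have $a^2+2ab+(b^+)^2\le((a+b)^+)^2$. Together with (13), this gives
$$\|e_{\mathbf s}\|^2+2\langle e_{\mathbf s},w^{\mathbf s}\rangle+\|(w^{\mathbf s})^+\|^2\le\|(e_{\mathbf s}+w^{\mathbf s})^+\|^2\le\|e_{\mathbf t}\|^2+o(1).$$
Since $w^{\mathbf s}\in\mathcal E_{\mathbf r}\subset\mathcal E_{\mathbf s}$, condition (d) gives $\langle e_{\mathbf s},w^{\mathbf s}\rangle\ge-\varepsilon_k$. Both $\|e_{\mathbf s}\|$ and $\|e_{\mathbf t}\|$ have limit $\rho$, so $(w^{\mathbf s})^+=o(1)$. By (11) and (5),
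$$\langle e_{\mathbf t},|S_{\mathbf s,\mathbf t}|\rangle=o(1).$$

This holds for every time $\mathbf s$ between $\mathbf r$ and $\mathbf t$, including one that maximizes the left side for each $k$. Hence (c) and Lemma 2.3(ii) yield
$$\langle e_{\mathbf t},e_{\mathbf t}-e_{\mathbf r}\rangle\le\Big\langle e_{t_k},\max_{r_k\le i\le t_k}|S_{i,t_k}|\Big\rangle+R\varepsilon_k=o(1).$$
Thus
$$\|e_{\mathbf t}-e_{\mathbf r}\|^2=2\langle e_{\mathbf t},e_{\mathbf t}-e_{\mathbf r}\rangle+\|e_{\mathbf r}\|^2-\|e_{\mathbf t}\|^2\le o(1),$$
which contradicts (10). □

We now derive a general criterion for strong convergence. The splitting of a step into a part in $V$ and a part in the cone is the one used in [8].

**Theorem 3.1** *Let $V$ be tame, and let*
$$u_{n+1}=u_n+v_n+\ell_n,\qquad v_n\in V,\quad\ell_n,y_n\in H_+,\quad\langle\ell_n,y_n\rangle=0\qquad(n\ge1).$$
*Assume that $u_n\rightharpoonup p$ and that*

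(i) $\sum\|u_{n+1}-y_n\|^2<\infty$ *and* $\sum\langle v_n,y_n-p\rangle^+<\infty$;

(ii) *there are a definable $\psi:V\to[0,\infty)$ and a summable sequence $\zeta_n\ge0$ with*
$$-\langle v_n,h\rangle\le\psi(h)+\zeta_n\quad\forall h\in V,\qquad\sum_n\psi(P_V(y_n-p))<\infty.$$

*Then $u_n\to p$ in norm.*

*Proof* By (i), $y_n\rightharpoonup p$, so $p\ge0$. Expanding squares, we have
$$\|u_{n+1}-p\|^2+\|u_n-y_n\|^2+2\langle\ell_n,p\rangle=\|u_n-p\|^2+\|u_{n+1}-y_n\|^2+2\langle v_n,y_n-p\rangle.$$
It follows from (i) that $\rho=\lim\|u_n-p\|$ exists, that $u_n-y_n\to0$, and that $\sum\langle\ell_n,p\rangle<\infty$. We verify the hypotheses of Lemma 3.2.

Let $X$ be the weighted $L^1$ space with norm $\langle p,|\cdot|\rangle$. The natural map $H\to X$ is bounded, and $\sum\ell_n$ converges in $X$. In the formula
$$u_n=u_1+S_{1,n}+\sum_{i<n}\ell_i,$$
the terms $S_{1,n}$ are therefore bounded in a finite-dimensional subspace of $X$. Hence $\{u_n\}$ is relatively compact in $X$, and its weak convergence forces $u_n\to p$ in $X$. Consequently,
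$$\sup_{n\ge j}\langle p,|S_{j,n}|\rangle\to0\quad(j\to\infty),\qquad\|(p-y_n)^+\|^2\le\langle p,|y_n-p|\rangle\to0.\tag{15}$$

Let $M$ be given by Lemma 2.3(i) for $f=p$, and define
$$W(\delta,\lambda)=\{v\in V:\sqrt m\,|Mv|\le\delta,\ \ -\langle v,h\rangle\le\lambda\psi(h)+\delta\ \ \forall h\in V\}.$$
This family is definable and nondecreasing in $\lambda$. By (ii) and (15), there are $\delta_k\to0$ with $S_{j,n}\in W(\delta_k,n)$ for $k\le j\le n$.

Put $\psi_i=\psi(P_V(y_i-p))$, and let $\nu=\nu(n)$ minimize $\psi_i$ over $n/2\le i\le n$. Then $n\psi_{\nu(n)}\to0$. Set
$$e_n=(y_\nu-p)^+=y_\nu-p+(p-y_\nu)^+ .$$
Since $0\le(p-y_\nu)^+\le p$, we obtain
$$\langle e_n,v\rangle\ge-\lambda\psi_\nu-2\delta\quad\forall v\in W(\delta,\lambda).\tag{16}$$
This gives (d) for a suitable null sequence $\varepsilon_k$, which we enlarge as needed below.

By (15), $e_n-(u_\nu-p)\to0$. For $\nu\le i\le2n$, inequality (16) gives
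$$\langle e_n,u_i-u_\nu\rangle\ge\langle e_n,S_{\nu,i}\rangle\ge-2n\psi_\nu-2\delta_\nu .$$
Therefore, uniformly in these $i$,
$$\|u_i-u_\nu\|^2=\|u_i-p\|^2-\|u_\nu-p\|^2-2\langle u_\nu-p,u_i-u_\nu\rangle\to0.$$
It follows that
$$e_n-(u_n-p)\to0\tag{17}$$
and that (a) holds. In particular, $e_n\rightharpoonup0$ and $\|e_n\|\to\rho$. Condition (b) follows from (17) and $u_n\ge u_j+S_{j,n}$.

For (c), we use a discrete form of Tanaka's comparison of reflected paths [18]. Fix $j$, and define $\xi_j=y_j$ and $\xi_{n+1}=(\xi_n+v_n)^+$. By induction,
$$\xi_n\le y_j+\max_{j\le i\le n}S_{i,n}.\tag{18}$$
Put $\ell_n'=(\xi_n+v_n)^-$. This function is nonnegative and orthogonal to $\xi_{n+1}$, so $\langle y_n-\xi_{n+1},\ell_n-\ell_n'\rangle\le0$. Hence
$$\begin{aligned}
\|u_{n+1}-\xi_{n+1}\|^2-\|u_n-\xi_n\|^2&=2\langle u_{n+1}-\xi_{n+1},\ell_n-\ell_n'\rangle-\|\ell_n-\ell_n'\|^2\\
&\le2\langle u_{n+1}-y_n,\ell_n-\ell_n'\rangle-\|\ell_n-\ell_n'\|^2\\
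&\le\|u_{n+1}-y_n\|^2 .
\end{aligned}$$
Thus $\sup_{n\ge j}\|u_n-\xi_n\|\to0$ as $j\to\infty$. Together with (17) and (18), this proves (c). Lemma 3.2 now gives $\rho=0$. □

Our first application is to gradient projection and alternating projections.

**Theorem 3.2** *Let $V$ be tame and $f=g\circ P_V$, where $g:V\to\mathbb R$ is definable and convex with an $L$-Lipschitz gradient. Assume that $f$ attains its minimum on $H_+$, and let $0<\tau<2/L$. Then, for every $x_0\in H$, the sequence*
$$x_{n+1}=(x_n-\tau\nabla f(x_n))^+$$
*converges in norm to a minimizer of $f$ on $H_+$.*

*In particular, let $D=\{x:P_Vx\in Q\}$, where $Q\subset V$ is closed, convex and definable, and assume that $H_+\cap D\ne\emptyset$. Then the alternating projections (2) converge in norm to a point of $H_+\cap D$.*

*Proof* The iteration map is averaged, so $x_n$ converges weakly to a minimizer $p$, and $\sum\|x_{n+1}-x_n\|^2<\infty$ [6]. In Theorem 3.1 take
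$$u_n=x_n,\qquad y_n=x_{n+1},\qquad v_n=-\tau\nabla f(x_n),\qquad \ell_n=(x_n+v_n)^-.$$
Put
$$\zeta_n=-\langle v_n,y_n-p\rangle+\frac{\tau L}2\|x_{n+1}-x_n\|^2 .$$
Convexity and the descent lemma give
$$-\langle v_n,h\rangle\le\tau\big(f(p+h)-f(y_n)\big)+\zeta_n\quad\forall h\in V.$$
Taking $h=0$ shows that $\zeta_n\ge\tau(f(y_n)-f(p))\ge0$. The projection inequality gives
$$-2\langle v_n,y_n-p\rangle\le\|x_n-p\|^2-\|x_{n+1}-p\|^2,$$
so $\sum\zeta_n<\infty$. Thus (i) holds, and (ii) holds with $\psi(h)=\tau(f(p+h)-f(p))^+$.

For the last assertion, take $g=\frac12\operatorname{dist}^2(\cdot,Q)$ and $\tau=1$. □

Taking $Q$ to be a point and using Lemma 2.2, we obtain the Bauschke–Borwein conjecture for the following data.

**Corollary 3.1** *Let $a_1,\dots,a_m$ be piecewise analytic on a compact interval, or piecewise affine on a finite simplicial mesh in $\mathbb R^d$. If the set (1) meets $H_+$, then (2) converges in norm from every starting point.*

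Our second application is to the algorithms of [19], which we recall together.

---

**Algorithms 1 and 2** ([19])

**Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$. Here $\tau_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which
$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.$$

**Step 2.** Put $z_n=P_{T_n}(w_n-\tau_nAy_n)$, where
$$T_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}.$$

**Step 3.** In Algorithm 1, put $x_{n+1}=(1-\beta_n)w_n+\beta_nTz_n$. In Algorithm 2, put $x_{n+1}=(1-\beta_n)x_n+\beta_nTz_n$.

---

The parameters are those of [19]. In both algorithms $\{\alpha_n\}$ is nonnegative and nondecreasing, and $\inf\beta_n>0$. In Algorithm 1, $\alpha_n\le\frac14$ and $\beta_n\le\frac12$. In Algorithm 2, $\sup\alpha_n<\frac13$, and $\{\beta_n\}$ is nondecreasing with $\beta_n\le\frac34$.

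**Lemma 3.3** ([19]) *Let $A$ be monotone and $L$-Lipschitz continuous. Let $T$ be quasi-nonexpansive, with $I-T$ demiclosed at zero, and let $Fix(T)\cap VI(C,A)\neq\emptyset$. In either algorithm, $x_n$ converges weakly to some $p\in Fix(T)\cap VI(C,A)$. Moreover, $\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma$, $\sum\|x_{n+1}-x_n\|^2<\infty$, and*
$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\big(\|y_n-w_n\|^2+\|z_n-y_n\|^2\big)-2\tau_n\langle Ay_n,y_n-p\rangle.\tag{19}$$

In the numbering of [19], weak convergence and the step size bounds are Theorems 3.1 and 3.2 and Lemma 3.2. Summability follows by adding up the inequalities (34), respectively (69), of that paper. The last estimate combines its inequalities (19), (21) and (22).

We assume the following.

**Condition 1** $C=H_+$ and $A=GP_V$, where $G:V\to V$ is definable and Lipschitz continuous, and $A$ is angle-bounded.

**Condition 2** $T$ is quasi-nonexpansive and $Fix(T)=\{x:P_Vx\in Q\}$ for a definable set $Q\subset V$. On each bounded set, $\operatorname{dist}(x,Fix(T))\le c\|x-Tx\|$ for some constant $c$.

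The mapping $T$ need not be continuous or definable. Condition 2 holds, for example, for $T=I$ and for $T=P_D$ with $D$ as in Theorem 3.2.

**Theorem 3.3** *Assume that $V$ is tame, that Conditions 1 and 2 hold, and that $Fix(T)\cap VI(C,A)\neq\emptyset$. Then the sequences generated by Algorithms 1 and 2 converge in norm to elements of $Fix(T)\cap VI(C,A)$.*

*Proof* The error bound makes $I-T$ demiclosed at zero, so Lemma 3.3 applies. Let $p$ be the weak limit, and put
$$\varphi_n=\|x_n-p\|^2,\qquad\chi_n=\|z_n-p\|^2-\|Tz_n-p\|^2\ge0,\qquad\sigma_n=\langle Ay_n,y_n-p\rangle.$$
Note that $\sigma_n$ is the sum of the nonnegative numbers $\langle Ay_n-Ap,y_n-p\rangle$ and $\langle Ap,y_n-p\rangle$.

Set $\theta_n=\alpha_n$ in Algorithm 1 and $\theta_n=\alpha_n\beta_n$ in Algorithm 2. In both cases $\theta_n\le\frac14$ and
$$x_{n+1}=x_n+\theta_n(x_n-x_{n-1})+\beta_n(Tz_n-w_n).\tag{20}$$
We have
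$$\|w_n-p\|^2=\varphi_n+\alpha_n(\varphi_n-\varphi_{n-1})+\alpha_n(1+\alpha_n)\|x_n-x_{n-1}\|^2.$$
Convexity of the squared norm and (19) therefore give
$$\varphi_{n+1}-\varphi_n+\beta_n\Delta_n\le\theta_n(\varphi_n-\varphi_{n-1})+\|x_n-x_{n-1}\|^2,$$
where
$$\Delta_n=(1-\mu)(\|y_n-w_n\|^2+\|z_n-y_n\|^2)+2\tau_n\sigma_n+\chi_n.$$
By Lemma 2.4, $\sum\Delta_n<\infty$. Using (20), we also get $\sum\|z_n-Tz_n\|^2<\infty$.

We remove the inertial term by a change of variables of the kind used in [3]. Put
$$r_n=\sum_{j\ge n}\theta_n\cdots\theta_j\le\frac13,\qquad u_n=x_n+r_n(x_n-x_{n-1}).$$
Since $r_n=\theta_n(1+r_{n+1})$, equation (20) becomes
$$u_{n+1}=u_n+\omega_n(Tz_n-w_n),\qquad\omega_n=(1+r_{n+1})\beta_n\in(0,1].$$
The vector defining $T_n$ is $-(w_n-\tau_nAw_n)^-$. Hence, for some $s_n\ge0$,
$$z_n=w_n-\tau_nAy_n+s_n(w_n-\tau_nAw_n)^-.\tag{21}$$
Thus $u_{n+1}=u_n+v_n+\ell_n$, with
$$v_n=-\omega_n(\tau_nAy_n+z_n-Tz_n),\qquad\ell_n=\omega_ns_n(w_n-\tau_nAw_n)^- .$$
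Clearly $\ell_n\ge0$ and $\langle\ell_n,y_n\rangle=0$.

For $q\in Fix(T)$, the inequality $\|Tz_n-q\|\le\|z_n-q\|$ is equivalent to
$$2\langle z_n-Tz_n,q-p\rangle\le\chi_n.\tag{22}$$
Since $p+V^\perp\subset Fix(T)$, this forces $z_n-Tz_n\in V$. Hence $v_n\in V$.

The summability statements above give $u_n-x_n\to0$ and $\sum\|u_{n+1}-y_n\|^2<\infty$. As $\sigma_n\ge0$ and $\langle z_n-Tz_n,z_n-p\rangle\ge0$, we also have
$$\langle v_n,y_n-p\rangle\le\|z_n-Tz_n\|\,\|z_n-y_n\|.$$
This proves hypothesis (i) of Theorem 3.1.

For (ii), consider the definable nonnegative functions on $V$
$$\psi_1(h)=\langle Ap,h\rangle^++\kappa\langle A(p+h)-Ap,h\rangle,\qquad\psi_2(h)=\operatorname{dist}^2(p+h,Fix(T)).$$
Apply (3) to the points $y_n$, $p$, $p+h$, and apply (22) with $q=P_{Fix(T)}(p+h)$. We obtain
$$\langle Ay_n,h\rangle\le\psi_1(h)+\sigma_n,\qquad\langle z_n-Tz_n,h\rangle\le\psi_2(h)+\chi_n+\|z_n-Tz_n\|^2.$$
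For $h_n=P_V(y_n-p)$, Conditions 1 and 2 give
$$\psi_1(h_n)\le\kappa\sigma_n,\qquad\psi_2(h_n)=\operatorname{dist}^2(y_n,Fix(T))\le(\|y_n-z_n\|+c\|z_n-Tz_n\|)^2.$$
Hence (ii) holds with $\psi=\gamma\psi_1+\psi_2$ and $\zeta_n=\gamma\sigma_n+\chi_n+\|z_n-Tz_n\|^2$. By Theorem 3.1, $u_n\to p$, and so $x_n\to p$. □

*Remark 3.1* These results cover problems with no error bound for the intersection. Let the $a_i$ be bounded functions on an interval, and suppose that all points of $H_+\cap D$ vanish on a set $E$ of positive measure. Take $p\in H_+\cap D$ and sets $E_j\subset E$ with $0<|E_j|\to0$. The nonnegative functions $p+|E_j|^{-1/2}\mathbf 1_{E_j}$ approach $D$, but stay at distance at least $1$ from $H_+\cap D$. So the pair is not boundedly regular.

## 4 Examples

Both examples follow Hundal's idea [14] of leading the iterates along a weakly null curve of unit vectors. We use the functions
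$$h_\varepsilon(t)=\sqrt3\,\varepsilon^{-3/2}(\varepsilon-t)^+,\qquad t>0,\quad0<\varepsilon\le1.$$
They satisfy
$$\|h_\varepsilon\|=1,\qquad\int h_\varepsilon=\frac{\sqrt3}2\varepsilon^{1/2},\qquad\int th_\varepsilon=\frac\varepsilon3\int h_\varepsilon,$$
and
$$\partial_\varepsilon h_\varepsilon=\frac{3\sqrt3}2\varepsilon^{-5/2}\Big(t-\frac\varepsilon3\Big)\mathbf 1_{(0,\varepsilon)},\qquad\|\partial_\varepsilon h_\varepsilon\|\le\frac1\varepsilon.$$
If $\varepsilon/3\le\xi\le\varepsilon$, then
$$(t-\varepsilon/3)\mathbf 1_{(0,\varepsilon)}\le(t-\xi)+(\xi-\varepsilon/3)\mathbf 1_{(0,\varepsilon)}.$$
For such $\xi$ and every $x\ge0$, it follows that
$$\varepsilon\langle x,\partial_\varepsilon h_\varepsilon\rangle\le3\varepsilon^{-3/2}\Big(\int_0^1(t-\xi)x(t)\,dt\Big)^++\Big(\frac{3\xi}\varepsilon-1\Big)\|x\|.\tag{23}$$

*Example 1* Let $H=L^2(0,\infty)$, and let $V$ be spanned by
$$(a_1,a_2,a_3)(t)=\begin{cases}(1,\ t,\ 0),&0<t<1,\\(-t^{-1},\ -t^{-3},\ t^3e^{-t}),&t\ge1.\end{cases}$$
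Take $D=V^\perp$. Testing first with $a_3$ and then with $a_1$ shows that $H_+\cap D=\{0\}$. We show that (2) does not always converge in norm.

Let $x_0\ge0$ and $\|x_0\|=1$. The constants below do not depend on $x_0$. We have $\|x_{n+1}\|^2\le\|x_n\|^2-\|P_Vx_n\|^2$, and $\|P_Vx_n\|=\operatorname{dist}(x_n,D)$ is nonincreasing. Hence $\|P_Vx_n\|\le n^{-1/2}$. Since $x_{n+1}\ge x_n-P_Vx_n$, the Cauchy–Schwarz inequality also gives
$$\langle x_n,q\rangle\ge\langle x_j,q\rangle-\sqrt n\,\|P_Vq\|\qquad(q\ge0,\ j\le n).\tag{24}$$

For large $k$, put
$$R_k=k^4,\qquad\varepsilon_k=\frac3{R_kR_{k+1}},\qquad n_k=\lceil e^{2R_{k-1}}\rceil,$$
and
$$q_k=h_{\varepsilon_k}+g_k,\qquad g_k(t)=\frac{\int h_{\varepsilon_k}}{R_{k+1}-R_k}\;t\,\mathbf 1_{[R_k,R_{k+1}]}(t).$$
Direct integration gives $\langle a_1,q_k\rangle=\langle a_2,q_k\rangle=0$ and $\|g_k\|=O(k^{-3/2})$. Thus $\|P_Vq_k\|=O(\langle a_3,g_k\rangle)=O(R_k^3e^{-R_k})$, and
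$$\sqrt{n_k}\,\|P_Vq_k\|=O(k^{-2}).\tag{25}$$

Let $\xi=R_{k-2}^{-2}$. The function $a_2-\xi a_1+e^{R_{k-2}}a_3\in V$ equals $t-\xi$ on $(0,1)$ and is nonnegative on $[1,\infty)$. Pairing it with $x_{n_k}$ gives
$$\Big(\int_0^1(t-\xi)x_{n_k}\,dt\Big)^+=O(e^{R_{k-2}-R_{k-1}}).$$
For $\varepsilon\in[\varepsilon_{k+1},\varepsilon_k]$, we have $1\le3\xi/\varepsilon\le1+O(1/k)$, so the right side of (23) is $O(1/k)$. Since $\log(\varepsilon_k/\varepsilon_{k+1})=O(1/k)$, integration yields
$$\langle x_{n_k},h_{\varepsilon_k}-h_{\varepsilon_{k+1}}\rangle\le O(k^{-2}).$$
Combining this with (24) and (25), we get
$$\langle x_{n_{k+1}},q_{k+1}\rangle\ge\langle x_{n_k},q_k\rangle-O(k^{-3/2}).$$

Now start from $x_0=h_{\varepsilon_K}$. By (24) and (25), $\langle x_{n_K},q_K\rangle\ge1-O(K^{-2})$. If $K$ is large, then $\langle x_{n_k},q_k\rangle\ge\frac12$ for all $k\ge K$. As $\|q_k\|\to1$, the sequence $x_n$ does not tend to zero in norm.

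The substitution $t\mapsto1/t$ on the second piece moves this example to a compact interval, with piecewise $C^\infty$ moment functions. So "analytic" cannot be replaced by "smooth" in Corollary 3.1. In contrast, if $t^3e^{-t}$ is replaced by $t^{-N}$ for any integer $N\ge1$, then $V$ is tame by Lemma 2.2(i), and every orbit converges in norm.

**Corollary 4.1** *For an o-minimal structure, the following are equivalent:*

(i) *The structure is polynomially bounded.*

(ii) *Whenever $F_V$ is definable and the set (1) meets $H_+$, the iteration (2) converges in norm from every starting point.*

*Proof* Theorem 3.2 shows that (i) implies (ii). If (i) fails, the structure defines the exponential function, by Lemma 2.1(iii). In Example 1, each product $a_ia_j$ has a primitive that is piecewise a rational function of $t$ and $e^{-t}$. By Lemma 2.2(i), $F_V$ is definable, so (ii) fails. □

*Example 2* We show that angle-boundedness cannot be weakened to monotonicity in Theorem 3.3. Let $H=L^2(0,1)$, $C=H_+$, $T=I$ and
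$$(Ax)(t)=\int_0^1(t-s)x(s)\,ds.$$
This is $B-B^*$, where $B$ is the integral operator of [19, Example 5]. It is monotone, and it satisfies the rest of Condition 1 for the tame space $V=\operatorname{span}\{1,t\}$. If $x\ge0$ and $Ax\ge0$, then letting $t\to0$ gives $x=0$. Hence $VI(C,A)=\{0\}$.

Take any $\gamma,l,\mu$, and let $\alpha_n=0$ and $\beta_n=\frac12$, so that the two algorithms coincide. Start from $x_0=x_1=h_{1/K}$. By Lemma 3.3,
$$x_n\rightharpoonup0,\qquad\|x_n\|\le1,\qquad\sum_n\|x_n-y_n\|^2\le\frac2{1-\mu}.$$
The constants below do not depend on $K$. By (21), $x_{n+1}\ge x_n-\frac{\tau_n}2Ay_n$, and therefore
$$\langle x_{n+1}-x_n,h_{1/k}\rangle\ge\frac{\sqrt3\,\tau_n}{4\sqrt k}\int_0^1\Big(t-\frac1{3k}\Big)y_n\,dt\ge-O(k^{-3/2}).\tag{26}$$

Put $n_K=1$. Given $n_k$, let $n_{k+1}$ be the first $n>n_k$ for which the integral in (26) is nonpositive. Between $n_k$ and $n_{k+1}$, the quantity $\langle x_n,h_{1/k}\rangle$ can decrease only in the first step, and then by $O(k^{-3/2})$.

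At $n=n_{k+1}$, inequality (23) with $\xi=1/(3k)$ gives
$$\langle y_n,h_{1/k}-h_{1/(k+1)}\rangle\le O(k^{-2}).$$
Also $\|h_{1/k}-h_{1/(k+1)}\|\le1/k$. Thus
$$\langle x_{n_{k+1}},h_{1/(k+1)}\rangle\ge\langle x_{n_k},h_{1/k}\rangle-O(k^{-3/2})-\frac1k\|x_{n_{k+1}}-y_{n_{k+1}}\|.$$

By the Cauchy–Schwarz inequality, the accumulated losses are $O(K^{-1/2})$. Choose $K$ so that they are at most $\frac12$. Then every $n_{k+1}$ exists, since otherwise $\langle x_n,h_{1/k}\rangle\ge\frac12$ for all $n\ge n_k$, contrary to $x_n\rightharpoonup0$. We conclude that $\|x_{n_k}\|\ge\frac12$ for all $k\ge K$. The convergence is weak but not strong.

## 5 Conclusions

For tame moment functions, alternating projections converge in norm on every consistent moment problem. So do the inertial algorithms of [19] on solvable problems satisfying Conditions 1 and 2, with no anchoring or viscosity step. Among o-minimal structures, the polynomially bounded ones are exactly those for which definability of $F_V$ guarantees norm convergence of alternating projections.

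The proof gives no rate. It also leaves open the case of general polynomial moment functions in several variables, for which $F_V$ can contain logarithms and need not be tame.

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
2. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
3. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849–874 (2018)
4. Battistoni, F., Miglierina, E.: A note on the moment problem for codimension greater than 1. arXiv:2412.10162 (2024)
5. Bauschke, H.H., Borwein, J.M.: On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal. **1**, 185–212 (1993)
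6. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
7. Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
8. Borwein, J.M., Sims, B., Tam, M.K.: Norm convergence of realistic projection and reflection methods. Optimization **64**, 161–178 (2015)
9. Brézis, H., Browder, F.E.: Nonlinear integral equations and systems of Hammerstein type. Adv. Math. **18**, 115–147 (1975)
10. Bùi, M.N., Combettes, P.L.: The Douglas–Rachford algorithm converges only weakly. SIAM J. Control Optim. **58**, 1118–1120 (2020)
11. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
12. van den Dries, L.: T-convexity and tame extensions II. J. Symbolic Logic **62**, 14–34 (1997)
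13. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
14. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
15. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonom. Mat. Metody **12**, 747–756 (1976)
16. Miller, C.: Expansions of the real field with power functions. Ann. Pure Appl. Logic **68**, 79–94 (1994)
17. Miller, C.: Exponentiation is hard to avoid. Proc. Amer. Math. Soc. **122**, 257–259 (1994)
18. Tanaka, H.: Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. **9**, 163–177 (1979)
19. Thong, D.V., Hieu, D.V.: Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems. Numer. Algorithms **80**, 1283–1307 (2019)
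20. FISTA converges only weakly. Preprint, arXiv:2612.10287 (2026)
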